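\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[toc,page]{appendix}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand\EE{\mathbb E}

\title{A Short Proof of the Criterion for No Price of Anarchy\\ in Linear Quadratic Mean Field Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Carmona, Graves and Tan determined when a scalar linear quadratic extended mean field game has price of anarchy equal to one. We give a short, self-contained proof of their criterion under their hypotheses: constant non-negative coefficients, positivity conditions on the control and cost coefficients, and a non-zero initial mean. Once the first variation of a player's cost is suitably scaled, its difference from the first variation of the social cost contains no derivative, and the criterion can be read from this difference. The proof uses no stochastic maximum principle and does not solve the central planner's problem.
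\end{abstract}

\section{\textbf{Introduction}}

The price of anarchy, which goes back to Koutsoupias and Papadimitriou \cite{KP}, measures how much a population loses when its members optimize separately. Carmona, Graves and Tan \cite{CGT} brought it to the mean field games of Lasry and Lions \cite{LL} and of Huang, Malham\'e and Caines \cite{HMC}. Their main result, \cite[Theorem 2]{CGT}, concerns scalar linear quadratic games in which the players interact through both the mean state and the mean control. For constant non-negative coefficients satisfying (\ref{eq:assumptions}) below, and a non-zero initial mean, it gives algebraic conditions equivalent to the absence of a price of anarchy.

The proof in \cite{CGT}, the only one known to us, computes both sides of the comparison. It applies a stochastic maximum principle to the game and a second one, from \cite{ABC}, to the planner. It then solves two forward-backward stochastic systems by means of three Riccati equations, evaluates the two social costs, and transforms their difference into the integral of a square.

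In this note, we show that these computations can be avoided. The two problems differ only in how they treat the means, and in both the means minimize a convex quadratic cost. We compare the two first variations at the equilibrium, using the \emph{same displacement of the state} in each. One subtraction, equation (\ref{eq:key}), then decides whether the equilibrium is efficient. The only Riccati equation left is that of the classical regulator, and we need only the existence of a positive solution.

Several ingredients have earlier sources. Treating the mean and the centered state separately is standard in linear quadratic mean field problems; see Yong \cite{Yong} and Graber \cite{Graber}. Bensoussan, Sung, Yam and Yung \cite[Section 6]{BSYY} compare the equations for the means in the game and in the control problem, to show that the solutions differ in general. Leok, Sargent and Tran \cite{LST} make such a comparison with interaction through the controls, and note that the planner alters only the mean control. Subtracting two optimality systems to get a necessary condition for efficiency is the method of Cardaliaguet and Rainer \cite[Proposition 3.1]{CR}, who work on the torus with interaction through the states. The scaling factor $\lambda$ used below comes from \cite{CGT}. Our contribution is a direct route from the definitions to the full criterion.

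We work with a representative player on a finite horizon $T>0$. A filtered probability space carries a Brownian motion $W$ and a square integrable initial state $\xi$, measurable at time $0$. The volatility $\sigma>0$ is constant. An \emph{environment} is a pair $(m,a)$ of deterministic functions on $[0,T]$, with $m$ continuous and $a$ square integrable, which stand for the mean state and the mean control of the population. A \emph{strategy} in this environment is a pair $(X,\alpha)$ of adapted processes such that:
\begin{equation*}
dX_t=b(X_t,m_t,\alpha_t,a_t)\,dt+\sigma\,dW_t,\qquad X_0=\xi,\qquad \EE\int_0^T\alpha_t^2\,dt<\infty,
\end{equation*}
and $\alpha_t=\phi(t,X_t)$ for a Borel feedback function $\phi$. Controls which agree almost everywhere are identified. The choice of regularity for $\phi$ does not affect the result; see Remark \ref{rem:class}.

\subsubsection*{\textbf{Individual and Social Costs}}
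Given running and terminal costs $f$ and $g$, the player pays:
\begin{equation*}
J(X,\alpha;m,a)=\EE\bigg[\int_0^Tf(X_t,m_t,\alpha_t,a_t)\,dt+g(X_T,m_T)\bigg].
\end{equation*}
A strategy is \emph{consistent} if it generates its environment, that is, $m_t=\EE X_t$ and $a_t=\EE\alpha_t$. Its cost is then called the social cost and is denoted by $SC(X,\alpha)$.

Sections \ref{sub:nash}--\ref{sub:poa} complete the definitions. Section \ref{sec:LQ} specifies $b$, $f$ and $g$ and proves the criterion, Theorem \ref{thm:main}. Section \ref{sec:conclusion} concludes, and Appendix \ref{app} proves two classical existence lemmas.

\subsection{\textbf{Selfish Players: Mean Field Game Equilibria}}\label{sub:nash}
An \emph{equilibrium} is a consistent strategy which minimizes $J(\cdot,\cdot\,;m,a)$ over all strategies in its own environment $(m,a)$. We write $\mathcal N$ for the set of equilibria.

\subsection{\textbf{Central Planner: Control of McKean-Vlasov Type}}
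The planner chooses the strategy of every player, so that the environment moves with this choice. The planner's value $SC^{MKV}$ is the infimum of $SC$ over all consistent strategies. A consistent strategy which attains it is called \emph{efficient}.

\subsection{\textbf{Price of Anarchy}}\label{sub:poa}
As in \cite{CGT}, we set:
\begin{equation*}
PoA=\frac{\sup_{(X,\alpha)\in\mathcal N}SC(X,\alpha)}{SC^{MKV}}.
\end{equation*}

\section{\textbf{Efficiency of Linear Quadratic Extended Mean Field Games}}\label{sec:LQ}

From now on the model is:
\begin{align*}
b(x,m,\alpha,a)&=b_1x+\bar b_1m+b_2\alpha+\bar b_2a,\\
f(x,m,\alpha,a)&=\tfrac12\big[qx^2+\bar q(x-sm)^2+r\alpha^2+\bar r(\alpha-\bar sa)^2\big],\\
g(x,m)&=\tfrac12\big[q_Tx^2+\bar q_T(x-s_Tm)^2\big],
\end{align*}
where all coefficients are non-negative constants. Put $\beta=b_1+\bar b_1$, $\gamma=b_2+\bar b_2$ and, for $k=0,1,2$:
\begin{equation*}
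Q_k=q+\bar q(1-s)^k,\qquad R_k=r+\bar r(1-\bar s)^k,\qquad G_k=q_T+\bar q_T(1-s_T)^k,
\end{equation*}
with $0^0=1$. We assume throughout the hypotheses of \cite{CGT}, which read:
\begin{equation}\label{eq:assumptions}
b_2>0,\qquad\gamma>0,\qquad Q_k>0,\quad R_k>0,\quad G_k\ge0\quad\text{for }k=0,1,2.
\end{equation}
The constants in the criterion are, in the notation of \cite{CGT}:
\begin{equation}\label{eq:constants}
\begin{aligned}
\lambda&=\frac{b_2R_2}{\gamma R_1},\qquad & A^u&=-\frac{b_1+\beta}{2},\qquad & C^u&=\lambda Q_1,\qquad & D^u&=\lambda G_1,\\
B&=\frac{\gamma^2}{R_2}, & A^w&=-\beta, & C^w&=Q_2, & D^w&=G_2.
\end{aligned}
\end{equation}

We first remove the randomness. Write a strategy as $(X,\alpha)=(\bar x+Z,\bar\alpha+\zeta)$, with $\bar x_t=\EE X_t$ and $\bar\alpha_t=\EE\alpha_t$. The state equation splits into:
\begin{align}
\dot{\bar x}&=b_1\bar x+\bar b_1m+b_2\bar\alpha+\bar b_2a, & \bar x_0&=\EE\xi,\label{eq:mean}\\
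dZ_t&=(b_1Z_t+b_2\zeta_t)\,dt+\sigma\,dW_t, & Z_0&=\xi-\EE\xi.\label{eq:fluct}
\end{align}
Call a \emph{fluctuation} any centered, adapted solution $(Z,\zeta)$ of (\ref{eq:fluct}) with a square integrable control of the form $\zeta_t=\psi(t,Z_t)$. The relation $\psi(t,z)=\phi(t,\bar x_t+z)-\bar\alpha_t$ can be solved for either feedback function. Hence the strategies are exactly the sums of an arbitrary deterministic solution of (\ref{eq:mean}), with $\bar\alpha\in L^2$, and an arbitrary fluctuation. Since fluctuations are centered, the cost splits too:
\begin{equation}\label{eq:split}
J(X,\alpha;m,a)=V(Z,\zeta)+F(\bar x,\bar\alpha;m,a),
\end{equation}
where:
\begin{align*}
V(Z,\zeta)&=\frac12\EE\bigg[\int_0^T(Q_0Z_t^2+R_0\zeta_t^2)\,dt+G_0Z_T^2\bigg],\\
F(\bar x,\bar\alpha;m,a)&=\int_0^Tf(\bar x_t,m_t,\bar\alpha_t,a_t)\,dt+g(\bar x_T,m_T).
\end{align*}
The environment appears neither in (\ref{eq:fluct}) nor in $V$. Thus the player and the planner face the same problem of minimizing $V$. This is the classical regulator: it has a unique minimizer, and its minimum $V^*$ is positive (Lemma \ref{lem:regulator}).

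A strategy is consistent when $(\bar x,\bar\alpha)=(m,a)$. Accordingly, we call $(m,a)$ \emph{feasible} if $\dot m=\beta m+\gamma a$ and $m_0=\EE\xi$. It is convenient to rescale the mean control by setting $p=-R_2a/\gamma$, so that feasibility becomes:
\begin{equation}\label{eq:feasible}
\dot m=\beta m-Bp,\qquad m_0=\EE\xi.
\end{equation}
Let $H$ be the space of absolutely continuous functions $h$ on $[0,T]$ with $h_0=0$ and $\dot h\in L^2$.

\subsection{\textbf{First Variation for the Player}}

Fix a feasible $(m,a)$. The solutions of (\ref{eq:mean}) are the pairs:
\begin{equation*}
(\bar x,\bar\alpha)=\Big(m+h,\ a+\frac{\dot h-b_1h}{b_2}\Big),\qquad h\in H.
\end{equation*}
As a function of $h$, the cost $F(\bar x,\bar\alpha;m,a)$ is a convex quadratic, so it is minimal at $h=0$ exactly when its linear part vanishes. This linear part is:
\begin{equation*}
\int_0^T\Big[Q_1mh+\frac{R_1a}{b_2}(\dot h-b_1h)\Big]dt+G_1m_Th_T.
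\end{equation*}
Since $\lambda R_1a/b_2=-p$, multiplying it by $\lambda>0$ gives:
\begin{equation}\label{eq:Lu}
L^u(h):=\int_0^T\big[C^umh-p(\dot h-b_1h)\big]dt+D^um_Th_T.
\end{equation}

\begin{proposition}\label{prop:game}
Under (\ref{eq:assumptions}), there is exactly one equilibrium. It minimizes $V$, and its means satisfy $L^u=0$ on $H$ and:
\begin{equation}\label{eq:p}
\dot p=-C^um-b_1p,\qquad p_T=D^um_T.
\end{equation}
If $\EE\xi\ne0$, then $m_T\neq0$.
\end{proposition}

\begin{proof}
By (\ref{eq:split}), a consistent strategy is an equilibrium if and only if its fluctuation is the minimizer of $V$ and $L^u=0$. Substituting $h_t=\int_0^t\dot h_\tau\,d\tau$ and applying Fubini's theorem:
\begin{equation*}
L^u(h)=\int_0^T\Big[D^um_T+\int_t^T(C^um+b_1p)\,d\tau-p_t\Big]\dot h_t\,dt.
\end{equation*}
As $\dot h\in L^2$ is arbitrary, $L^u=0$ if and only if $p$ has a version satisfying (\ref{eq:p}). We use this version from now on.

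It remains to solve (\ref{eq:feasible}) and (\ref{eq:p}). The solutions of these two linear differential equations with $p_T=D^um_T$ are the pairs $(m,p)=m_T\cdot(x,y)$, where $(x,y)$ is the solution with terminal value $(1,D^u)$. Lemma \ref{lem:planar} gives $x_0>0$. So the initial condition holds for exactly one value of $m_T$, namely $\EE\xi/x_0$.
\end{proof}

\subsection{\textbf{First Variation for the Planner}}

By (\ref{eq:split}), the social cost of a consistent strategy is $V(Z,\zeta)+K(m,a)$, where:
\begin{equation*}
K(m,a):=F(m,a;m,a)=\frac12\bigg[\int_0^T(Q_2m^2+R_2a^2)\,dt+G_2m_T^2\bigg].
\end{equation*}
Fix a feasible $(m,a)$ again. The feasible pairs are $\big(m+h,\ a+(\dot h-\beta h)/\gamma\big)$ with $h\in H$. On them $K$ is a convex quadratic function of $h$. Since $R_2a/\gamma=-p$, its linear part is:
\begin{equation}\label{eq:Lw}
L^w(h):=\int_0^T\big[C^wmh-p(\dot h-\beta h)\big]dt+D^wm_Th_T.
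\end{equation}
Thus a consistent strategy is efficient if and only if it minimizes $V$ and $L^w=0$ on $H$.

\subsection{\textbf{Comparison of the Two Problems}}

\begin{proposition}\label{prop:compare}
Under (\ref{eq:assumptions}), $PoA=1$ if and only if the equilibrium satisfies:
\begin{equation}\label{eq:pointwise}
\bar b_1p_t=(C^u-C^w)m_t\quad\text{for all }t\in[0,T],\qquad\text{and}\qquad(D^u-D^w)m_T=0.
\end{equation}
\end{proposition}

\begin{proof}
We have $0<V^*\le SC^{MKV}<\infty$, so $PoA=1$ means that the equilibrium is efficient. The equilibrium already minimizes $V$ and has $L^u=0$. It is therefore efficient if and only if $L^w-L^u=0$. In this difference, the terms of (\ref{eq:Lu}) and (\ref{eq:Lw}) containing $\dot h$ cancel:
\begin{equation}\label{eq:key}
L^w(h)-L^u(h)=\int_0^T\big[\bar b_1p-(C^u-C^w)m\big]h\,dt-(D^u-D^w)m_Th_T.
\end{equation}
Clearly (\ref{eq:pointwise}) makes this vanish. Conversely, if it vanishes on $H$, then test functions supported in $(0,T)$ show that the continuous bracket is zero, and $h_t=t$ gives the terminal condition.
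\end{proof}

\begin{theorem}[Carmona, Graves and Tan]\label{thm:main}
Let the coefficients be non-negative constants satisfying (\ref{eq:assumptions}), and let $\EE\xi\ne0$. With the constants (\ref{eq:constants}), the following hold.
\begin{itemize}
\item If $\bar b_1>0$, then $PoA=1$ is equivalent to:
\begin{equation*}
D^u=D^w=:D\quad\text{and}\quad BD^2+2A^uD-C^u=BD^2+2A^wD-C^w=0.
\end{equation*}
\item If $\bar b_1=0$, so that $A^u=A^w$, then $PoA=1$ is equivalent to:
\begin{equation*}
D^u=D^w\quad\text{and}\quad C^u=C^w.
\end{equation*}
\end{itemize}
\end{theorem}

\begin{proof}
Since $m_T\ne0$, the second condition in (\ref{eq:pointwise}) is $D^u=D^w$. Assume it, and call the common value $D$. If $\bar b_1=0$, the first condition is $C^u=C^w$, again because $m_T\ne0$.

Now let $\bar b_1>0$. Evaluating the first condition at $t=T$, where $p_T=Dm_T$, we see that it is equivalent to the two statements:
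\begin{equation*}
\bar b_1D=C^u-C^w\qquad\text{and}\qquad p=Dm\ \text{ on }[0,T].
\end{equation*}
As $2(A^u-A^w)=\bar b_1$, the first statement says that the two quadratic expressions in the theorem are equal. For the second, (\ref{eq:feasible}) and (\ref{eq:p}) show that $\ell=p-Dm$ solves:
\begin{equation*}
\dot\ell=(BD-b_1)\,\ell+(BD^2+2A^uD-C^u)\,m,\qquad\ell_T=0.
\end{equation*}
Because $m$ is not identically zero, $\ell\equiv0$ if and only if $BD^2+2A^uD-C^u=0$.
\end{proof}

\begin{remark}
If $\EE\xi=0$, then $m\equiv p\equiv0$ and Proposition \ref{prop:compare} gives $PoA=1$, which is \cite[Corollary 2]{CGT}. If $\lambda=1$, condition (\ref{eq:pointwise}) corresponds to the one in \cite[Proposition 1]{CGT}, whose necessity is deduced there from the main theorem.
\end{remark}

\begin{remark}\label{rem:class}
The regularity of admissible feedback functions is left open in \cite{CGT}, and we have allowed all Borel ones. Any smaller class gives the same $PoA$, provided that it contains the affine feedbacks $k_tx+l_t$ with $k$ continuous and $l\in L^2$. Indeed, replacing the fluctuation of a strategy by the minimizer of $V$ makes the feedback affine, preserves the means, and does not increase the cost. So the infima of the player and of the planner are unchanged, and so is the equilibrium, which is affine. For open loop controls, the proof applies with the feedback requirement deleted.
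\end{remark}

\section{\textbf{Conclusion}}\label{sec:conclusion}
We proved the criterion of \cite{CGT} under its original hypotheses, along with the existence and uniqueness of the equilibrium. The argument also explains the two cases. When $\bar b_1=0$ and $\EE\xi\neq0$, efficiency requires the two scaled first variations to have the same coefficients. When $\bar b_1>0$, the coefficients always differ, and efficiency forces the mean control to be a constant multiple of the mean state. We did not address the value of $PoA$ when it exceeds one, for which \cite{CGT} gives formulas and asymptotics.

\begin{appendices}

\section{\textbf{Solving the Linear Systems}}\label{app}

Both lemmas are classical; see \cite[Chapter 6]{YZ} for the regulator. We include their proofs for completeness.

\begin{lemma}\label{lem:planar}
Let $\kappa\in\mathbb R$, $B',C'>0$ and $D'\ge0$. The solution of:
\begin{equation*}
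\dot x=\kappa x-B'y,\qquad\dot y=-C'x-b_1y,\qquad(x_T,y_T)=(1,D'),
\end{equation*}
satisfies $x>0$ on $[0,T]$ and $y>0$ on $[0,T)$.
\end{lemma}

\begin{proof}
A non-zero solution of a linear system never reaches the origin, so:
\begin{equation*}
\frac{d}{dt}\big(e^{(b_1-\kappa)t}x_ty_t\big)=-e^{(b_1-\kappa)t}\big(C'x_t^2+B'y_t^2\big)<0.
\end{equation*}
Since $x_Ty_T\ge0$, we get $xy>0$ on $[0,T)$. Hence $x$ never vanishes, and $x_T=1$ fixes both signs.
\end{proof}

\begin{lemma}\label{lem:regulator}
Under (\ref{eq:assumptions}), $V$ has a unique minimizer among fluctuations. It is given by a linear feedback with a continuous coefficient, and the minimum $V^*$ is positive.
\end{lemma}

\begin{proof}
Apply Lemma \ref{lem:planar} with $(\kappa,B',C',D')=(b_1,b_2^2/R_0,Q_0,G_0)$. Then $\eta=y/x$ is positive on $[0,T)$ and solves:
\begin{equation*}
\dot\eta+2b_1\eta-\frac{b_2^2}{R_0}\eta^2+Q_0=0,\qquad\eta_T=G_0.
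\end{equation*}
For any fluctuation, $\sup_t\EE Z_t^2<\infty$ by Gronwall's inequality, so the stochastic integral in It\^o's formula for $\eta_tZ_t^2$ has mean zero. That formula gives:
\begin{equation*}
2V(Z,\zeta)=\eta_0\operatorname{Var}(\xi)+\sigma^2\int_0^T\eta_t\,dt+R_0\,\EE\int_0^T\Big(\zeta_t+\frac{b_2\eta_t}{R_0}Z_t\Big)^2dt.
\end{equation*}
The last term vanishes exactly when $\zeta_t=-b_2\eta_tZ_t/R_0$. With this feedback, (\ref{eq:fluct}) is a linear equation with a unique solution, which is centered because $\EE Z_0=0$. This fluctuation is therefore the unique minimizer, and $2V^*\ge\sigma^2\int_0^T\eta_t\,dt>0$.
\end{proof}

\end{appendices}

\begin{thebibliography}{99}

\bibitem{ABC} B. Acciaio, J. Backhoff-Veraguas and R. Carmona. Extended mean field control problems: stochastic maximum principle and transport perspective. \emph{SIAM J. Control Optim.} 57 (2019), 3666--3693.

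\bibitem{BSYY} A. Bensoussan, K. C. J. Sung, S. C. P. Yam and S. P. Yung. Linear-quadratic mean field games. \emph{J. Optim. Theory Appl.} 169 (2016), 496--529. Numbering follows arXiv:1404.5741.

\bibitem{CR} P. Cardaliaguet and C. Rainer. On the (in)efficiency of MFG equilibria. arXiv:1802.06637 (2018).

\bibitem{CGT} R. Carmona, C. V. Graves and Z. Tan. Price of anarchy for mean field games. \emph{ESAIM Proc. Surveys} 65 (2019), 349--383. Numbering follows arXiv:1802.04644.

\bibitem{Graber} P. J. Graber. Linear quadratic mean field type control and mean field games with common noise, with application to production of an exhaustible resource. \emph{Appl. Math. Optim.} 74 (2016), 459--486.

\bibitem{HMC} M. Huang, R. P. Malham\'e and P. E. Caines. Large population stochastic dynamic games: closed-loop McKean-Vlasov systems and the Nash certainty equivalence principle. \emph{Commun. Inf. Syst.} 6 (2006), 221--252.

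\bibitem{KP} E. Koutsoupias and C. Papadimitriou. Worst-case equilibria. In \emph{STACS 99}, Lecture Notes in Computer Science 1563, Springer, 1999, 404--413.

\bibitem{LL} J.-M. Lasry and P.-L. Lions. Mean field games. \emph{Jpn. J. Math.} 2 (2007), 229--260.

\bibitem{LST} M. Leok, T. J. Sargent and B. K. Tran. The unified adjoint structure: from symplectic geometry to mean field games and economics. arXiv:2612.42445.

\bibitem{Yong} J. Yong. Linear-quadratic optimal control problems for mean-field stochastic differential equations. \emph{SIAM J. Control Optim.} 51 (2013), 2809--2838.

\bibitem{YZ} J. Yong and X. Y. Zhou. \emph{Stochastic Controls: Hamiltonian Systems and HJB Equations}. Springer, 1999.

\end{thebibliography}

\end{document}
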